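\documentclass[pre]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\RR}{\mathcal R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Op}{O_\prec}

\begin{document}

\title{Exact ROC curves for causal links in large linear Markov networks:\\ the ridge response and the best predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear response theory turns the search for causal links into a regression problem. Chibbaro \emph{et al.} computed the ROC curve of the resulting ridge predictor on a large network, assuming independent samples and a Gaussian ansatz for its entries. We remove both assumptions, and we also determine what any predictor can achieve. We consider linear dynamics with Gaussian noise and damping $\epsilon$ on a stable sparse directed Erd\H{o}s--R\'enyi network of $d$ nodes, observed along one trajectory of length $T$ started at rest. For fixed lag and penalty, $T$ proportional to $d$ and $\epsilon\sqrt T\to\nu<\infty$, we obtain the limiting ROC curve of the ridge predictor explicitly, as an average over a Galton--Watson tree. It is the diagonal when $\nu=0$. For $\epsilon T\to\tau<\infty$ we obtain the limit of the best ROC curve over all predictors that know the model parameters. It is nontrivial for every $\tau>0$. For $\epsilon T\to\infty$ a lagged correlation has vanishing error rates. Hence, when $1/T\ll\epsilon\ll1/\sqrt T$, the ridge predictor performs at chance although the links are detectable. The ridge analysis rests on a Berry--Esseen bound that holds for general stable couplings, uniformly in the damping.
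\end{abstract}

\maketitle

\section{Introduction}

A physicist calls one variable a cause of another when a kick given to the first shifts the later average of the second. This point of view ties causal analysis to response theory~\cite{aurell,baldovin}. For a linear Markov process the response is determined by covariances, so it can be estimated without any kick. In a large network, however, the number of variables is comparable to the length of the record, and the estimate is both noisy and biased. One then has to ask how reliable the inferred links are.

Chibbaro, Furtlehner, Marchetta, Pantea and Rossetti~\cite{source} studied this question for the linear ridge response (LRR). Their main theoretical result is a random matrix formula for its receiver operating characteristic (ROC) curve. It depends on two hypotheses. The samples are taken to be independent, with the suggestion that correlations would only renormalize the ratio of samples to nodes. The entries of the response are taken to be Gaussian, with a mean proportional to the true response. The comparison with other predictors is not addressed.

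Several neighboring problems are understood. The distribution of ridge estimators is known for independent samples~\cite{hanxu}, and their risk is known for some correlated designs~\cite{atanasov,moniri}. Lahiry and Tieplova~\cite{lahiry} recently proved a central limit theorem for debiased ridge coefficients when the regressors are independent stable autoregressions and the regression noise is independent of them. In a network the regressors interact and are driven by the regression noise itself. Large autoregressions near a unit root have been analyzed through spectral statistics~\cite{onatski,bykhovskaya}, whereas a ROC curve depends on individual entries.

On the side of fundamental limits, Bento, Ibrahimi and Montanari~\cite{bento} bounded the observation time needed to recover a whole sparse network, and identified physical time as the relevant resource. Malizia, Battiston and Kirkley~\cite{malizia} described the range of sample sizes in which pairwise dependence scores succeed. Closest to our question, Kang and Hajek~\cite{kang} gave upper bounds on the ROC curve of every predictor for linear dynamics on random networks. They reported a sizable gap between these bounds and existing algorithms. We know of no exact optimal curve for such a model.

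In this work we compute both the LRR curve and the optimal curve, for one trajectory of length $T$ on a stable sparse random network with Gaussian noise and damping $\epsilon$. They turn out to be nontrivial on different scales. With fixed lag and penalty, and $T$ proportional to the number of nodes, the LRR needs $T$ of order $\epsilon^{-2}$ to do better than chance. The best predictor needs only $T$ of order $\epsilon^{-1}$. We also show that, at weak damping, neither an effective sample ratio nor a mean proportional to the true response describes the LRR.

The paper is arranged as follows. Section~\ref{sec:def} sets up the model. Section~\ref{sec:lrr} gives the law of the ridge response and its ROC curve, and Section~\ref{sec:best} gives the optimal curve. The proofs are in the appendices.

\section{Causal links and causal predictors}\label{sec:def}

We take the dynamics of Ref.~\cite{source},
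\begin{equation}\label{eq:dyn}
x_{s+1}=Mx_s+\eta_s,\qquad M=a\I+\epsilon A,\qquad a=1-\epsilon,\qquad 0<\epsilon\le1,
\end{equation}
where $x_s\in\mathbb R^d$ and the $\eta_s$ are independent standard Gaussian vectors. The response of node $i$ to node $j$ after a time $t$ is $(M^t)_{ij}$. We observe $x_0,\dots,x_T$ and use all $N=T-t$ overlapping pairs:
\begin{equation}
C_n=\frac1N\sum_{s=1}^Nx_{s+n}x_s^\top\quad(n=0,t),\qquad \RR=C_t(\lambda\I+C_0)^{-1}.
\end{equation}
The lag $t\ge1$ and the penalty $\lambda>0$ are fixed. A noise amplitude $\sigma$ and an inverse penalty $\alpha$, as in Ref.~\cite{source}, amount to $\lambda=1/(\alpha\sigma^2)$. The LRR predictor declares a link $j\to i$ when $\sqrt N|\RR_{ij}|>h$. Its sigmoid version is an average of such rules over $h$.

By the \emph{random network} we mean the following model. The diagonal of $A$ vanishes. Independently for $i\ne j$, $A_{ij}=w$ with probability $c/d$ and $A_{ij}=0$ otherwise. The constants $c,w>0$ satisfy the stability condition
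\begin{equation}\label{eq:stab}
w\max(1,c)<1,
\end{equation}
and $x_0=0$. Fix $i\neq j$. Let $\PP_1$ and $\PP_0$ be the laws of the network and trajectory given $A_{ij}=w$ and $A_{ij}=0$. The true and false positive rates $\mathrm{TP}$ and $\mathrm{FP}$ of a predictor are the probabilities that it declares $j\to i$ under $\PP_1$ and $\PP_0$. For a predictor that treats the nodes symmetrically, these are the network-averaged rates of Ref.~\cite{kang}.

Throughout, $(Z_n)_{n\ge0}$ are the generation sizes of a Galton--Watson tree with $Z_0=1$ and Poisson$(c)$ offspring. This tree describes the ancestors of a node. The standard normal distribution function is $\Phi$, and $\|\cdot\|$ is the Euclidean or operator norm.

\section{Response theory analysis along a single trajectory}\label{sec:lrr}

\subsection{Causal response functions}

In this subsection $A$ is an arbitrary real matrix, and $x_0$ is a centered Gaussian vector independent of the noise. We assume
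\begin{equation}\label{eq:H}
N/d\to\rho\in(0,\infty),\qquad \sum_{m\ge0}\|A^m\|\le K,\qquad\|\Cov x_0\|\le K,\qquad K=N^{o(1)}.
\end{equation}
The damping may depend on $N$ in any way. At fixed $\epsilon$, a stationary start is allowed.

Let $\av{\cdot}$ be the average over the $N$ solutions of $z^N=-1$, and put
\begin{equation}
\zeta=\frac{z-a}{\epsilon},\qquad b(z)=|z-a|^2,\qquad S(z)=(\I-A/\zeta)^{-1}\bigl[(\I-A/\zeta)^{-1}\bigr]^*.
\end{equation}
The spectral density of the process is $S/b$. Since $|\zeta|\ge1$, we have $K^{-2}\le S\le K^2$ for every $\epsilon$. Let $\gamma(z)$ be the positive solution of
\begin{equation}\label{eq:fp}
\frac1{\gamma(z)}=b(z)+\frac1N\Tr\bigl[S(z)G_*\bigr],\qquad G_*=\bigl(\lambda\I+\av{\gamma S}\bigr)^{-1},
\end{equation}
and set $\RR_*=\av{z^t\gamma S}\,G_*$. Equations of this type are standard for independent samples with unequal covariances~\cite{wagner}, and for the Fourier modes of linear time series~\cite{liu}.

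To describe the fluctuations, define two operators on functions of $z$,
\begin{equation}
(Qe)(z)=\frac1N\Tr\bigl[S(z)G_*\av{eS}G_*\bigr],\qquad \mathcal K=(\gamma^{-2}-Q)^{-1}.
\end{equation}
For real unit vectors $u,v$, let $\Delta(z)=(z^{-t}\I-\RR_*^\top)u$ and
\begin{equation}\label{eq:V}
V(u,v)=\bigl\langle (v^\top G_*SG_*v)\,\mathcal K(\Delta^*S\Delta)\bigr\rangle+\bigl\langle (v^\top G_*S\Delta)\,\mathcal K(v^\top G_*S\Delta)\bigr\rangle .
\end{equation}
We write $V_{ij}=V(e_i,e_j)$.

\begin{theorem}\label{th:law}
Assume \eqref{eq:H}. Then \eqref{eq:fp} has a unique positive solution, $\mathcal K$ exists, and $V(u,v)=N^{o(1)}$. Uniformly in $\epsilon\in(0,1]$ and in $A,u,v$,
\begin{equation}\label{eq:BE}
\sup_{x}\Bigl|\PP\Bigl(\sqrt N\,u^\top(\RR-\RR_*)v\le x\sqrt{V(u,v)}\Bigr)-\Phi(x)\Bigr|\le N^{-1/2+o(1)} .
\end{equation}
Moreover, for every nonempty deterministic set $\mathcal I$ of pairs,
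\begin{equation}\label{eq:rates}
\E\sup_{h\ge0}\Bigl|\frac1{|\mathcal I|}\sum_{(i,j)\in\mathcal I}\Bigl[\mathbf 1_{\{\sqrt N|\RR_{ij}|>h\}}-\sum_\pm\Phi\Bigl(\frac{\pm\sqrt N(\RR_*)_{ij}-h}{\sqrt{V_{ij}}}\Bigr)\Bigr]\Bigr|\le N^{o(1)}|\mathcal I|^{-1/4}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:rmt}. Taking for $\mathcal I$ the support of $M^t$ and its complement gives the two rates studied in Ref.~\cite{source}, now for a single trajectory. The uniformity in $\epsilon$ is essential below, because the interesting damping vanishes as $N$ grows.

\subsection{Asymptotic efficiency of the LRR predictor}

On the random network everything reduces to one scalar equation. Let $r\in(0,1)$ be the unique root of
\begin{equation}\label{eq:r}
\lambda\frac{(1-r)^2}{r}+\frac{1-r}{1+r}=\frac1\rho,\qquad\text{and let}\quad\theta=\rho\,\frac{1-r}{1+r}\in(0,1).
\end{equation}
Define the constants
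\begin{gather}
\mu_0=\theta\,\frac{1+r-r^t-\theta r^{t+1}}{1-r},\qquad \mu_1=\frac\rho2\,(1-\theta r^t),\\
V_0=\theta^2\,\frac{(1+r^2)(1-2\theta r^{2t}+\theta^2r^{2t})-2t\theta r^{2t}(1-r^2)}{(1-r^2)\bigl[1-\theta(1+r^2)/(1+r)^2\bigr]},\label{eq:V0}
\end{gather}
and the centered random variable
\begin{equation}
\xi=\sum_{n\ge1}\binom{2n}{n}\Bigl(\frac w2\Bigr)^{2n}(Z_n-cZ_{n-1}).
\end{equation}

\begin{theorem}\label{th:lrr}
Consider the random network with $\lambda,t$ fixed, $N/d\to\rho\in(0,\infty)$ and $\epsilon\sqrt N\to\nu\in[0,\infty)$. For every $h>0$ the LRR predictor satisfies
\begin{equation}
\mathrm{FP}\to2\Phi\bigl(-h/\sqrt{V_0}\bigr),\qquad
\mathrm{TP}\to\PP\Bigl(\bigl|\nu w(\mu_0+\mu_1\xi)+\sqrt{V_0}\,\mathcal N\bigr|>h\Bigr),
\end{equation}
where $\mathcal N$ is standard normal and independent of $\xi$. The limiting ROC curve is the diagonal if and only if $\nu=0$.
\end{theorem}

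The proof, in Appendix~\ref{app:weak}, also tests the two hypotheses of Ref.~\cite{source} in this regime.

(i) \emph{No effective sample ratio reproduces the response.} With independent samples, the mean response at lag $t+1$ is $M$ times the mean response at lag $t$, whatever the ratio. Along one trajectory we find $\RR_*=\theta r^t\I+o(1)$ with $r<1$, although $M=\I+o(1)$.

(ii) \emph{The mean is not proportional to the true response.} The signal carried by a link depends, through $\xi$, on all the ancestors of its source. Two nodes that only share a parent have a zero true response. Yet their entry of $\sqrt N\RR_*$ converges in law to $\nu w^2\mu_1(1+\xi)$, which for $\nu>0$ is positive and of the same order as a true link.

\section{Efficiency of the best causal predictor}\label{sec:best}

Let $\mathrm{ROC}_{d,T}(x)$ be the largest $\mathrm{TP}$ compatible with $\mathrm{FP}\le x$ on the random network. The maximum is over all randomized predictors that see the whole trajectory and know $\epsilon,w,c$.

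The limit is expressed with three independent processes on $[0,\tau]$. The first is a standard Brownian motion $B$, which plays the role of the noise of the target node. The second is the rescaled path of a typical node,
\begin{equation}
X(u)=\sum_{n\ge0}w^n\sqrt{Z_n}\int_0^u\frac{(u-u')^n}{n!}\,e^{-(u-u')}\,dB_n(u'),
\end{equation}
where the $B_n$ are further independent Brownian motions, independent of the tree. The third, $Y$, is the sum of a Poisson$(c)$ number of independent copies of $X$. It represents the other, unknown, parents of the target. Put
\begin{equation}
\ell(f)=\exp\Bigl(w\int_0^\tau f\,dB-\frac{w^2}2\int_0^\tau f^2du\Bigr),\qquad L_0=\E[\ell(Y)\mid B],\qquad L_1=\E[\ell(X+Y)\mid B,X].
\end{equation}

\begin{theorem}\label{th:best}
Consider the random network, and let $d,T\to\infty$ at arbitrary relative speeds.

(a) If $\epsilon T\to\tau\in[0,\infty)$, then for every $x\in(0,1)$
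\begin{equation}\label{eq:best}
\mathrm{ROC}_{d,T}(x)\longrightarrow \mathrm{ROC}_\tau(x):=\inf_{h\ge0}\bigl\{hx+\E(L_1-hL_0)_+\bigr\}.
\end{equation}
This limit is approached by predictors that use only the series of the two nodes $i$ and $j$. We have $\mathrm{ROC}_0(x)=x$, and $x<\mathrm{ROC}_\tau(x)<1$ for $\tau>0$.

(b) If $\epsilon T\to\infty$, the predictor that declares $j\to i$ when
\begin{equation}\label{eq:score}
\frac1T\sum_{s=0}^{T-1}(x_{i,s+1}-ax_{i,s})\,x_{j,s}>\frac w4
\end{equation}
has $\mathrm{TP}\to1$ and $\mathrm{FP}\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:best}. In case (a), the other $d-2$ series bring no usable information about the pair. They matter only through the law of $Y$. Combining Theorems~\ref{th:lrr} and~\ref{th:best} gives the following separation.

\begin{corollary}
On the random network, let $T/d\to\rho\in(0,\infty)$, $\epsilon T\to\infty$ and $\epsilon\sqrt T\to0$. For every fixed lag and penalty, the limiting ROC curve of the LRR predictor is the diagonal. Both error rates of the predictor \eqref{eq:score} tend to zero.
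\end{corollary}

The formulas suggest a reason. Most of the information on the links lies at frequencies of order $\epsilon$, where the spectral density $S/b$ is very large. The ridge response sees $\gamma S$ instead, which is bounded up to a factor $N^{o(1)}$. Inverting $\lambda\I+C_0$ thus removes the advantage of the informative frequencies.

\section{Conclusions}

We have obtained the ROC curve of the ridge response from a single trajectory of a sparse random network, together with the best curve allowed by the data. In the proportional limit the first leaves the diagonal at $T\sim\epsilon^{-2}$ and the second at $T\sim\epsilon^{-1}$.

The results have definite limits. The noise is Gaussian and every node is observed. The lag and penalty are fixed, so we make no claim about ridge responses tuned to diverge as $\epsilon\to0$. The rates concern a typical pair, and their vanishing does not imply exact recovery of the graph. It would be useful to extend \eqref{eq:best} to noisy observations, which are allowed in Ref.~\cite{kang}, and to locate sparse regression between the two curves.

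\appendix

\section{Law of the response from random matrix theory}\label{app:rmt}

We write $F\prec\delta$, or $F=\Op(\delta)$, if for each $p\geq 1$ the $L^p$ norm of $F$ is at most $N^{o(1)}\delta$, uniformly in all indices. By H\"older's inequality such bounds can be multiplied. Test vectors are deterministic, with norm $\prec1$. The method combines a block linearization~\cite{knowles} with Gaussian integration by parts and the Poincar\'e inequality~\cite{pastur}. Closing the trajectory on a circle is a device used in Refs.~\cite{liu,onatski,bykhovskaya}.

\subsection{Linearization}

Let $P_0$ be the $N\times N$ matrix with ones at the positions $(s-1,s)$ and zeros elsewhere. Put $D=\I-aP_0$, $\Lambda=D^\top D$ and
\[
W=N^{-1/2}(x_1,\dots,x_N)D,\qquad W_t=N^{-1/2}(x_{1+t},\dots,x_{N+t})D .
\]
Then $C_0=W\Lambda^{-1}W^\top$ and $\RR=W_tJ$, where
\begin{equation}\label{eq:lin}
\begin{pmatrix}\lambda\I&W\\W^\top&-\Lambda\end{pmatrix}^{-1}=\begin{pmatrix}G&J^\top\\J&-H\end{pmatrix},\quad
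G=(\lambda\I+C_0)^{-1},\quad H=\Bigl(\Lambda+\frac{W^\top W}\lambda\Bigr)^{-1},\quad J=\Lambda^{-1}W^\top G=\frac{HW^\top}\lambda .
\end{equation}

Let $x^\circ$ solve \eqref{eq:dyn} for $0\le s<N$, with the same noise and with $x^\circ_N=-x^\circ_0$. Extend it antiperiodically. Define $W^\circ,\Lambda^\circ,\RR^\circ$, and so on, from $x^\circ$, replacing $P_0$ by the orthogonal matrix $P=P_0-e_Ne_1^\top$. Then $W_t^\circ=W^\circ P^{-t}$.

The vectors $f_z=N^{-1/2}(z^{-s})_{s=1}^N$ form an orthonormal basis, with $Pf_z=z^{-1}f_z$ and $\Lambda^\circ f_z=b(z)f_z$. The Fourier transform of \eqref{eq:dyn} shows that $\psi_z=W^\circ f_z$ satisfies
\begin{equation}\label{eq:psi}
\E\,\psi_z\psi_{z'}^*=\delta_{zz'}S(z)/N,\qquad \psi_{\bar z}=\overline{\psi_z}.
\end{equation}

All these objects are functions of one standard Gaussian vector. Call a matrix with $O(N)$ rows and columns a \emph{Gaussian factor} if it is linear in that vector, and the linear map has norm $\prec N^{-1/2}$ into the Frobenius norm. The usual net argument shows that a Gaussian factor has operator norm $\prec1$. By \eqref{eq:psi}, $W^\circ$ is a Gaussian factor with covariance at least $1/(K^2N)$.

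For $W$, introduce the filter $(\mathsf Kf)_s=\epsilon\sum_{n=0}^{s-1}a^nf_{s-1-n}$, which has norm at most one. When $x_0=0$, the sequence $y_s=x_{s+1}-ax_s$ solves $y=\eta+A\mathsf Ky$. The map $\eta\mapsto y$ and its inverse thus have norm at most $K$. Hence the covariance of $W$ is also at least $1/(K^2N)$.

Next, $x_s-x_s^\circ=M^s(x_0-x_0^\circ)$ for $s\le N$. Expanding $M^s$ binomially gives
\begin{equation}\label{eq:bdry}
\sqrt N(W-W^\circ)=ax_0e_1^\top+\sum_{m\ge0}A^{m+1}\sqrt\epsilon\,(x_0-x_0^\circ)\,\phi_m^\top,\qquad
\phi_m(s)=\sqrt\epsilon\binom{s-1}m\epsilon^ma^{s-1-m}.
\end{equation}
Here $\|\phi_m\|\le1$, because binomial probabilities are at most one and $\sum_n\binom nm\epsilon^{m+1}a^{n-m}=1$. Also $\Cov x_0^\circ=\av{S/b}\le K^2/\epsilon$, because
\begin{equation}\label{eq:b}
\av{1/b}=\frac{1-a^N}{(1+a^N)(1-a^2)}\le\frac1\epsilon .
\end{equation}
The difference $W_t-W_t^\circ$ has the same expansion with shifted $\phi_m$, apart from its first column and its last $t$ columns. Each of these columns is a Gaussian factor.

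Thus both differences have the form $\sum_mc_mg_m\phi_m^\top$, with one-column Gaussian factors $g_m$, deterministic $\|\phi_m\|\le1$, and $\sum|c_m|\prec1$. In particular $W$ and $W_t$ are Gaussian factors. Finally, $\Lambda-\Lambda^\circ$ has rank at most two and bounded norm.

\subsection{Concentration}

A \emph{monomial} is a product of boundedly many terms. Each term is a Gaussian factor, a deterministic matrix of norm $\prec1$, or a block of \eqref{eq:lin} for either trajectory.

\begin{lemma}\label{lem:conc}
A monomial $\mathfrak m$ has $\|\mathfrak m\|\prec1$, and its differential has norm $\prec N^{-1/2}$ into the Frobenius norm. For deterministic $C$,
\[
\Tr\bigl[C(\mathfrak m-\E\mathfrak m)\bigr]\prec N^{-1/2}\|C\|_F .
\]
If $\mathfrak m$ is odd in the Gaussian vector, then $u^\top\mathfrak m v\prec N^{-1/2}$.
\end{lemma}

\emph{Proof.} We first show $\|H\|\prec1$. The argument is the same for $H^\circ$. We have $b(e^{i\omega})\ge c_1(\epsilon^2+\omega^2)$ for $|\omega|\le\pi$. By interlacing there is therefore a constant $c_2>0$ such that the eigenvectors of $\Lambda$ with eigenvalue below $c_2$ span a space $\mathcal V$ of dimension at most $d/2$.

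The covariance bound lets us write $W$ as a matrix of independent entries of variance $1/(K^2N)$ plus an independent matrix. Hence $\PP(\|Wy\|\le2\delta)\le(CK\delta)^d$ for each unit vector $y$. With probability at least $1-e^{-N}$ we have $\|W\|\le K_1$, for some $K_1=N^{o(1)}$. The unit sphere of $\mathcal V$ has a $\delta/K_1$-net with at most $(3K_1/\delta)^{d/2}$ points. Take $\delta=c_3/(K^2K_1)$ with $c_3$ small. A union bound gives $\|Wy\|\ge\delta\|y\|$ on $\mathcal V$, outside an event of probability $e^{-c_4N}$.

For a unit vector $y=y_1+y_2\in\mathcal V\oplus\mathcal V^\perp$ we then have
\[
y^\top H^{-1}y\ge c_2\|y_2\|^2+\lambda^{-1}\bigl(\delta\|y_1\|-K_1\|y_2\|\bigr)_+^2\ge N^{-o(1)} .
\]
On the exceptional event we use $\|H\|\le\|\Lambda^{-1}\|\le CN^2$. This proves $\|H\|\prec1$.

Also $\|G\|\le1/\lambda$ and $\|J\|\prec1$. The bounds on $\mathfrak m$ and on its differential follow from the product rule and the derivative of an inverse. The trace bound follows from the Gaussian Poincar\'e inequality $\|F-\E F\|_{L^p}\le C_p\|\,|\nabla F|\,\|_{L^p}$~\cite{pisier}. An odd monomial has mean zero. \hfill$\square$

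The blocks $G,H$ are even and $J$ is odd. Write $\RR-\RR^\circ=(W_t-W_t^\circ)J+W_t^\circ(J-J^\circ)$. The resolvent identity for \eqref{eq:lin} gives
\[
J-J^\circ=-J(W-W^\circ)J^\circ+H(W-W^\circ)^\top G^\circ-H(\Lambda-\Lambda^\circ)J^\circ .
\]
Insert the rank-one expansions found above. Every term of $u^\top(\RR-\RR^\circ)v$ becomes a product of two odd scalars, such as $(u^\top W_t^\circ Jg_m)(\phi_m^\top J^\circ v)$, and the weights are summable. Therefore
\begin{equation}\label{eq:couple}
u^\top(\RR-\RR^\circ)v\prec1/N .
\end{equation}
We now work with the antiperiodic trajectory and drop the superscript until the last subsection.

\subsection{The self-consistent equation}

For real vectors $u,v$ define
\[
p=p[u,v]=\RR^\top u+Gv,\qquad q=q[u,v]=HP^tW^\top u-Jv .
\]
They solve $\lambda p=Wq+v$ and $\Lambda q=P^tW^\top u-W^\top p$. The vector $p$ is even and $q$ is odd. Put $q_z=f_z^*q\prec N^{-1/2}$ and $H_z=f_z^*Hf_z$. The second equation reads
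\begin{equation}\label{eq:qz}
b\,q_z=\psi_z^*(z^{-t}u-p).
\end{equation}
The derivatives with respect to $W$ in a direction $\Xi$, extended complex-linearly, are
\begin{equation}\label{eq:der}
\partial p=G\Xi q+J^\top\delta_\Xi,\qquad \partial q=H\delta_\Xi-J\Xi q,\qquad \partial J^\top=G\Xi H-J^\top\Xi^\top J^\top,
\end{equation}
where $\delta_\Xi=P^t\Xi^\top u-\Xi^\top p$. By \eqref{eq:psi}, integration by parts takes two forms:
\begin{align}
\E[y^\top\psi_z\,\varphi]&=\E\,\partial\varphi\quad\text{with }\Xi=\overline S\,yf_z^\top/N,\label{eq:ibp1}\\
\E[\psi_z^*y\,\varphi]&=\E\,\partial\varphi\quad\text{with }\Xi=S\,yf_z^*/N.\label{eq:ibp2}
\end{align}
Denote the derivative in \eqref{eq:ibp1} by $\partial_z$. For that direction, $\Xi q=\overline Sy\,\overline{q_z}/N$ and $\delta_\Xi=f_z\,y^\top S(z^{-t}u-p)/N$.

Apply \eqref{eq:ibp1} to $\lambda p-v=\sum_z\psi_zq_z$. For $\varphi\prec1$ we get
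\begin{equation}\label{eq:master0}
\E[y^\top(\lambda p-v)\varphi]=\E\bigl[\av{H_z\,y^\top S(z^{-t}u-p)}\varphi\bigr]+\sum_z\E[q_z\partial_z\varphi]+\Op(1/N).
\end{equation}
The omitted term is $-\E[\av{(f_z^*J\overline Sy)\overline{q_z}}\varphi]$, which contains two odd scalars.

Let $\gamma'(z)=\E H_z\prec1$. Take $u=0$ and $\varphi=1$ in \eqref{eq:master0}. A product of two fluctuations is $\prec1/N$, so
\[
(\lambda\I+\av{\gamma'S})\,\E G=\I+\Op(1/N)
\]
in operator norm. Next, \eqref{eq:lin} gives $bH_z+\psi_z^*J^\top f_z=1$. Apply \eqref{eq:ibp2} with $y=e_l$ and sum over $l$. The first part of $\partial J^\top$ gives $H_z\Tr[GS]/N$. The second gives $1/N$ times a bilinear form that is $\prec1$. Hence
\[
\gamma'\bigl(b+\Tr[S\,\E G]/N\bigr)=1+\Op(1/N).
\]
If \eqref{eq:fp} is written as $\gamma=\mathcal T\gamma$, these two estimates say that $\gamma'=(1+\Op(1/N))\,\mathcal T\gamma'$.

We conclude by a monotonicity argument of the kind used in Ref.~\cite{yates}. The map $\mathcal T$ is increasing, positive and bounded by $1/b$. Its iterates from $0$ therefore converge to a positive fixed point $\gamma$, with $\gamma(\bar z)=\gamma(z)$.

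For a positive function $\gamma_1$ let $\kappa(\gamma_1)=\lambda/\|\lambda\I+\av{\gamma_1S}\|$. For $k\ge1$, put $k'=k-\kappa(\gamma_1)(k-1)\geq1$. Then $\lambda\I+k\av{\gamma_1S}\le k'(\lambda\I+\av{\gamma_1S})$, and so $\mathcal T(k\gamma_1)\le k'\,\mathcal T\gamma_1$.

Suppose $k=\max(\gamma/\gamma')>1$. Taking $\gamma_1=\gamma'$ gives $k\le k'(1+\Op(1/N))$. Since $1/\kappa(\gamma')\prec1$, this forces $k-1\prec1/N$. In particular $\gamma\prec1$, and we may exchange the roles of $\gamma$ and $\gamma'$. We obtain $\gamma'-\gamma\prec1/N$. The same comparison without an error term proves uniqueness. From \eqref{eq:fp} we also get $1/\gamma\prec1$ and $\|G_*^{-1}\|\prec1$.

The kernel of $Q$ is $\Tr[S(z)G_*S(z')G_*]/N$, which is symmetric and nonnegative. With $\kappa=\kappa(\gamma)$,
\[
Q\gamma=\Tr[S(G_*-\lambda G_*^2)]/N\le(1-\kappa)/\gamma .
\]
So $\gamma^2Q$ maps $\gamma$ to at most $(1-\kappa)\gamma$. It follows that $\mathcal K=\sum_{n\ge0}(\gamma^2Q)^n\gamma^2$ converges, has a symmetric nonnegative kernel, and has norm $\prec1$ on bounded functions.

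\subsection{Gaussian fluctuations}

In \eqref{eq:master0} we may replace $H_z$ by $\gamma$ at a cost $\Op(1/N)$. Indeed, in $\av{(H_z-\E H_z)y^\top S(z^{-t}u-p)}$ the fluctuation of $p$ contributes $\Op(1/N)$. What remains is $\Tr[C(H-\E H)]/N$ with $C$ deterministic and $\|C\|\prec1$, which is $\prec1/N$ by Lemma~\ref{lem:conc}.

Put $p_*=\RR_*^\top u+G_*v$, and note that $\RR_*^\top=G_*\av{z^{-t}\gamma S}$. Replacing $y$ by $G_*y$, also in $\partial_z$, gives
\begin{equation}\label{eq:master}
\E[y^\top(p-p_*)\varphi]=\sum_z\E[q_z\partial_z\varphi]+\Op(1/N).
\end{equation}
The choice $\varphi=1$ shows that $\|\E p-p_*\|\prec1/N$, and in particular $\|\E G-G_*\|\prec1/N$.

Let primes now refer to a second triple $(u',v',y')$. Put
\[
F=\sqrt N\,y^\top(p-p_*)\prec1,\qquad \Delta=z^{-t}u-p_*,\qquad e_z(q,q')=N\,\E\bigl[q_z\overline{q'_z}\bigr]\prec1 .
\]
By \eqref{eq:der} and $Jy'=-q[0,y']$,
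\[
N\,y'^\top\partial_zp'=(y^\top G_*SGy')\,\overline{q'_z}-\overline{q[0,y']_z}\;y^\top G_*S(z^{-t}u'-p').
\]
Take $\varphi=\chi(F')$ in \eqref{eq:master}. Here $\chi$ is either the identity or a $C^1$ function with $\chi,\chi'\prec1$ in the supremum norm. Replace $G$ and $p'$ by $G_*$ and $p_*'$. The remaining sums have the form $\sum_zc_zq_z\overline{q'_z}$ with deterministic $c_z\prec1$. They are bilinear forms of monomials, so they concentrate. Each of these steps costs $\Op(N^{-1/2})$, and we obtain
\begin{align}
\E[F\chi(F')]&=\mathcal V(y,y')\,\E\chi'(F')+\Op(N^{-1/2}),\label{eq:stein}\\
\mathcal V(y,y')&=\bigl\langle e(q,q')\,y^\top G_*SG_*y'-e(q,q[0,y'])\,y^\top G_*S\Delta'\bigr\rangle .\label{eq:calV}
\end{align}

It remains to compute $e$. Multiply \eqref{eq:qz} by $\overline{q'_z}$, and apply \eqref{eq:ibp2} with $y=e_l$, summing over $l$. By \eqref{eq:der},
\[
b\,\E[q_z\overline{q'_z}]=-\E\Bigl[\frac{\Tr[GS]}Nq_z\overline{q'_z}\Bigr]+\frac1N\E\bigl[H_z(z^{-t}u'-p')^*S(z^{-t}u-p)\bigr]+\Op(N^{-2}).
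\]
The two omitted terms are
\[
-N^{-1}\,\E\bigl[f_z^*J\overline S(z^tu-p)\,\overline{q'_z}\bigr]\quad\text{and}\quad-N^{-1}\,\E\bigl[f_z^\top JS(z^{-t}u-p)\,q'_z\bigr],
\]
and each contains two odd scalars. Using \eqref{eq:fp} we get
\[
\gamma^{-2}e(q,q')=\Delta'^*S\Delta+\E\bigl[(p'-p'_*)^\top S(p-p_*)\bigr]+\Op(N^{-1/2}).
\]

Evaluate the expectation by \eqref{eq:stein}, with $\chi$ the identity. It equals $N^{-1}\sum_l\mathcal V(S^\top e_l,e_l)+\Op(N^{-1/2})$, where $\mathcal V$ is extended linearly to complex $y$. The first term of \eqref{eq:calV} contributes $Qe(q,q')$. The second term is linear in $q[0,e_l]=-Je_l$. Summing over $l$ replaces $e_l$ by a single vector of norm $\prec1$, so this term contributes $\Op(1/N)$. Hence
\begin{equation}
e(q,q')=\mathcal K(\Delta'^*S\Delta)+\Op(N^{-1/2}).
\end{equation}

Now take $p=p'=p[u,0]$ and $y=y'=v$, so that $F=F'=\sqrt N\,u^\top(\RR-\RR_*)v$. The function $\Delta$ attached to $q[0,v]$ is $-G_*v$. Therefore $\mathcal V=V(u,v)+\Op(N^{-1/2})$, with $V$ as in \eqref{eq:V}.

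Clearly $V\prec1$. For a lower bound put $k=G_*v$, $\pi=k^\top Sk$, $\delta=\Delta^*S\Delta$ and $f=k^\top S\Delta$. Conjugating $z$ shows that $V$ is real. Since $|f|^2\le\pi\delta$,
\[
\tfrac12\bigl[\pi(z)\delta(z')+\pi(z')\delta(z)\bigr]+\operatorname{Re}\bigl[f(z)f(z')\bigr]\ge0 .
\]
The kernel of $\mathcal K$ is symmetric and dominates that of multiplication by $\gamma^2$. So
\[
V\ge\av{\gamma^2(\pi\delta+\operatorname{Re}f^2)}=\tfrac12\bigl\langle\gamma^2\|S^{1/2}(k\Delta^*+\Delta k^\top)S^{1/2}\|_F^2\bigr\rangle\ge N^{-o(1)}\|uk^\top\|_F^2\ge N^{-o(1)} .
\]
In the second inequality we used $S\ge K^{-2}$ and kept only the Fourier coefficient of $z^{-t}$.

\subsection{End of the proof of Theorem~\ref{th:law}}

For a continuous $\varphi:\mathbb R\to[0,1]$, Stein's equation $\chi'(x)-x\chi(x)=\varphi(x)-\E\varphi(\mathcal N)$ has a solution with $|\chi|,|\chi'|\le2$~\cite{chen}. After rescaling by $\sqrt V$, Eq.~\eqref{eq:stein} thus proves \eqref{eq:BE} for $\RR^\circ$. By \eqref{eq:couple} and Markov's inequality, $\sqrt N|u^\top(\RR-\RR^\circ)v|\le N^{-1/2+o(1)}$ with probability at least $1-1/N$. Since $V\ge N^{-o(1)}$, \eqref{eq:BE} follows for $\RR$.

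For \eqref{eq:rates}, bound the indicator above and below by smooth functions of $\sqrt N\RR_{ij}$ with Lipschitz constant $O(1/\delta)$. By \eqref{eq:BE} their means are within $\Op(\delta+N^{-1/2})$ of the Gaussian expression. By Lemma~\ref{lem:conc} their averages over $\mathcal I$ have gradient $\prec\delta^{-1}|\mathcal I|^{-1/2}$, and hence fluctuations of that size. Choose $\delta=|\mathcal I|^{-1/4}$, and recall that $|\mathcal I|\le d^2$. This gives the bound in every $L^p$ for each $h$. Apply it at $N$ thresholds between which the averaged Gaussian expression changes by $1/N$. Monotonicity in $h$ completes the proof. \hfill$\square$

\section{Estimates on the random network}\label{app:graph}

Put $U^{mn}=A^m(A^n)^\top$ and $U=\sum_{m,n\ge0}U^{mn}$. These matrices have nonnegative entries. Part (i) below uses the one-cycle argument familiar from Ref.~\cite{bordenave}.

\begin{lemma}\label{lem:graph}
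Assume \eqref{eq:stab}. The following statements hold unconditionally, under $\PP_0$ and under $\PP_1$, unless a law is specified. Limits are in probability.

(i) For some $\vartheta<1$, with probability tending to one, $\|A^m\|\le C\vartheta^m\log d$ for all $m$.

(ii) $\sum_{m,n}|d^{-1}\Tr U^{mn}-\delta_{mn}(w^2c)^n|\to0$.

(iii) For a fixed node $k$, $U_{kk}$ is tight. The part of it with $\max(m,n)>n_0$ tends to zero as $d\to\infty$ and then $n_0\to\infty$.

(iv) Under $\PP_0$, $U_{ij}\to0$. Under $\PP_1$ there is a coupling with $(Z_n)$ such that
\[
\sum_{m,n}\bigl|U^{mn}_{ij}-\delta_{m,n+1}w^{2n+1}Z_n\bigr|\to0 .
\]
\end{lemma}

\emph{Proof.} (i) Choose $\beta>\max(1,c)$ with $w\beta<1$. The numbers of ancestors of a node are dominated by a branching process $Z'_n$ with Binomial$(d,c/d)$ offspring. For $0\leq x\le x_0$ with $x_0$ small,
\[
\E[e^{xZ'_{n+1}}\mid Z'_n]\le e^{c(e^x-1)Z'_n}\le e^{\beta xZ'_n}.
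\]
Hence $\E e^{x_0\beta^{-n}Z_n'}\le e^{x_0}$. Let $m_1=\lfloor\log d/(6\log\beta)\rfloor$. With probability tending to one, every node has at most $C\beta^m\log d\le d^{1/5}$ ancestors within distance $m$, for all $m\le m_1$.

Explore the ancestors of a node to depth $m_1$, stopping at $d^{1/5}$ nodes. The probability of meeting two edges that come from already discovered nodes is at most $(cd^{2/5}/d)^2=o(1/d)$. So with probability tending to one every such exploration gives a tree plus at most one edge.

In such a graph there are at most two walks of a given length from a given node to the root. Indeed, a walk is determined by how often it uses the extra edge. That edge can be used more than once only if it lies on a directed cycle, and then the length fixes the number of uses. The row sums of $A^m$ are therefore at most $C(w\beta)^m\log d$ for $m\le m_1$. Reversing the edges gives the same bound for the column sums, hence for $\|A^m\|$.

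Take $\vartheta\in(w\beta,1)$. Then $\|A^{m_1}\|\le\vartheta^{m_1}$ for large $d$, and submultiplicativity gives (i). Any permutation-invariant event $\mathcal E$ of vanishing probability also has vanishing probability under $\PP_0$ and $\PP_1$. For $\PP_1$ this follows from $\PP_1(\mathcal E)=\E[\mathbf 1_{\mathcal E}\,\#\text{edges}]/\E[\#\text{edges}]$ and the Cauchy--Schwarz inequality.

(ii)--(iv) Let $n_*=\lceil(\log\log d)^2\rceil$. By (i), the terms with $\max(m,n)>n_*$ have total norm $o(1)$. The ancestors of finitely many given nodes up to depth $n_*+1$ have expected number $d^{o(1)}$. Explore them, stopping at $d^{1/10}$ nodes, and compare binomial with Poisson offspring. With probability $1-O(d^{-1/20})$ they form disjoint trees that coincide with independent Galton--Watson trees. Under $\PP_1$ the trees of $j$ and $i$ are joined by the edge $j\to i$.

The entry $U^{mn}_{kl}$ counts, with weight $w^{m+n}$, the pairs of walks of lengths $m$ and $n$ from a common ancestor to $k$ and to $l$. Counting these pairs in the trees, and using $\sum_n\E\,w^{2n}Z_n=\sum_n(w^2c)^n<\infty$, gives (iii) and (iv).

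For (ii), the nodes whose exploration is not a tree form a fraction $O(d^{-1/30})$ with probability tending to one. Each contributes $O(\log^2d)$. Any other node contributes $\delta_{mn}w^{2n}$ times its number of ancestors in generation $n$. The average of this number has mean at most $c^n$. For fixed $n$ it converges to $c^n$, by the coupling for two nodes and the uniform integrability of $Z_n'$. Markov's inequality controls the sum over large $n$. \hfill$\square$

\section{Weak damping limit of the ridge response}\label{app:weak}

We prove Theorem~\ref{th:lrr}. Condition on a network satisfying Lemma~\ref{lem:graph}(i), so that Theorem~\ref{th:law} applies with $K=O(\log d)$. It suffices to find the limits of $V_{ij}$ and $\sqrt N(\RR_*)_{ij}$. In the estimates we use $N/d$ in place of $\rho$, which does not affect the limits.

Put $\epsilon'=\epsilon+1/N$ and $\iota=1/|\zeta|\le1$. Then $\|S-\I\|\prec\iota$. The lower bound on $b$ gives $\av\iota\prec\epsilon$, and \eqref{eq:b} gives $\av{\iota^2}\le\epsilon$.

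\subsection{The scalar equation}

For $n=0,t$ let $E_n=\av{z^n\gamma(S-\I)}$, so that $\|E_n\|\prec\epsilon$. Put $G_1=1/(\lambda+\av\gamma)$, $g_1=G_1/\rho$ and $s(z)=\Tr S(z)/d$. Then
\[
G_*=G_1\I-G_1^2E_0+\Op(\epsilon^2),\qquad \gamma=\frac1{b+g_1s}+\Op(\epsilon).
\]
We have $s-1\prec\iota$, $b=|z-1|^2+O(\epsilon)$ and $1/g_1\prec1$. It follows that $\av\gamma=[g_1(g_1+4)]^{-1/2}+\Op(\epsilon')$, which can be rewritten as
\[
\lambda g_1+\sqrt{g_1/(g_1+4)}=1/\rho+\Op(\epsilon').
\]
The left side has derivative at least $\lambda$ in $g_1$. By \eqref{eq:r}, it equals $1/\rho$ at $g_0=(1-r)^2/r$. Hence $g_1=g_0+\Op(\epsilon')$.

Set $G_0=\rho g_0$ and $c_r=r/(1-r^2)$, so that $G_0c_r=\theta$. On the unit circle,
\begin{equation}\label{eq:g0}
\gamma_0(z):=\frac1{|z-1|^2+g_0}=c_r\sum_{n\in\mathbb Z}r^{|n|}z^n .
\end{equation}
Thus $\av{z^t\gamma}=c_rr^t+\Op(\epsilon')$, and
\begin{equation}\label{eq:Rexp}
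\RR_*=\bigl(\theta r^t+\Op(\epsilon')\bigr)\I+G_0(E_t-\theta r^tE_0)+\Op(\epsilon\epsilon').
\end{equation}
The first error is a scalar and the second is measured in operator norm.

\subsection{The variance}

Let $u=e_i$ and $v=e_j$ with $i\ne j$. Up to errors $\Op(\iota+\epsilon')$,
\[
v^\top G_*SG_*v=G_0^2,\qquad\Delta^*S\Delta=|z^t-\theta r^t|^2,\qquad v^\top G_*S\Delta=0,\qquad\gamma=\gamma_0 .
\]
With the same error, $Qe=(G_0^2/\rho)\av e$ for any $e\prec1$. Average the equation $e=\gamma^2(\Delta^*S\Delta+Qe)$ over $z$ and solve for $\av e$. This gives
\[
V_{ij}=\frac{G_0^2\av{\gamma_0^2|z^t-\theta r^t|^2}}{1-G_0^2\av{\gamma_0^2}/\rho}+o(1).
\]
By \eqref{eq:g0}, $\av{z^n\gamma_0^2}\to c_r^2r^n\bigl[n+(1+r^2)/(1-r^2)\bigr]$ for $n\ge0$. The denominator therefore tends to $1-\theta(1+r^2)/(1+r)^2>0$. Substituting yields $V_{ij}\to V_0>0$.

\subsection{The mean}

By \eqref{eq:Rexp}, $\sum_{k\ne l}(\RR_*)_{kl}^2\prec d\epsilon^2$. Exchangeability gives $\sqrt N(\RR_*)_{ij}\to0$ in probability under $\PP_0$. If $\epsilon\le N^{-2/3}$, the same holds under $\PP_1$, because $(\RR_*)_{ij}\prec\epsilon$. Passing to subsequences, we may thus work under $\PP_1$ with $\epsilon N\ge N^{1/3}$.

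Expand $S=\sum_{m,n}U^{mn}\zeta^{-m}\bar\zeta^{-n}$. We have $\Tr A=0$ and, with probability tending to one, $A_{ji}=0$. Hence $s-1\prec\iota^2$ and $S_{ij}-w/\zeta\prec\iota^2$. For $n=0,t$,
\[
(E_n)_{ij}=w\Bigl\langle\frac{z^n}{\zeta(b+g_0)}\Bigr\rangle+\Bigl\langle z^n\Bigl[\frac{S_{ij}}{b+g_0s}-\frac{w}{\zeta(b+g_0)}\Bigr]\Bigr\rangle+\Op(\epsilon\epsilon').
\]
The bracket and its derivative in $b$ are $\prec\iota^2$. Replacing $z^n$ by $1$ and $b$ by $0$ in the second term thus costs $\av{\iota^2|z-a|}=\epsilon\av\iota\prec\epsilon^2$.

In the first term write $b=(z-a)(z^{-1}-a)$. The integrand is analytic in an annulus of width of order $\epsilon$. The average therefore equals the integral over the circle, up to an error exponentially small in $\epsilon N$. Expand $1/\zeta=\epsilon\sum_{m\ge0}a^mz^{-m-1}$ and use \eqref{eq:g0}. After division by $\epsilon$, the first term tends to
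\[
wc_r\sum_{m\ge0}r^{|n-1-m|}=wc_r\,\frac{1+r-r^n}{1-r}.
\]

For the second term, Lemma~\ref{lem:graph}(ii) and (iv) give, uniformly in $z$,
\[
s=\frac1{1-w^2c\,\iota^2}+o(1)\iota^2,\qquad S_{ij}=\frac w\zeta\sum_{m\ge0}w^{2m}Z_m\iota^{2m}+o(1)\iota^2,
\]
where $o(1)$ is in probability. Consequently
\[
\frac{S_{ij}}s-\frac w\zeta=\frac w\zeta\sum_{m\ge1}w^{2m}(Z_m-cZ_{m-1})\iota^{2m}+o(1)\iota^2 .
\]
With $z=e^{i\epsilon y}$ we have $\zeta\to1+iy$ and $|\zeta|^2\ge c_1(1+y^2)$. The mesh in $y$ is $2\pi/(\epsilon N)\to0$. So for $m\ge1$
\[
\frac1\epsilon\Bigl\langle\frac{\iota^{2m}}\zeta\Bigr\rangle\to\int_{\mathbb R}\frac{dy}{2\pi(1+y^2)^{m+1}}=\frac1{2\cdot4^m}\binom{2m}m ,
\]
and the left side is bounded by one. By dominated convergence the second term, divided by $\epsilon$, converges in law to $w\xi/(2g_0)$. The limit variable is the same for $n=0$ and $n=t$.

Inserting both limits in \eqref{eq:Rexp} shows that $(\RR_*)_{ij}/\epsilon$ converges in law to $w(\mu_0+\mu_1\xi)$. With \eqref{eq:BE}, this proves the limits of $\mathrm{TP}$ and $\mathrm{FP}$.

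Finally,
\[
1+\xi=\int_{\mathbb R}\frac{dy}{\pi(1+y^2)}\Bigl(1-\frac{w^2c}{1+y^2}\Bigr)\sum_{m\geq0}\frac{w^{2m}Z_m}{(1+y^2)^m}>0,
\qquad
\mu_0-\mu_1=\frac\theta{1-r}\Bigl[\frac{1+r}2-r^t+\frac{\theta r^t(1-r)}2\Bigr]>0 .
\]
So $\mu_0+\mu_1\xi>0$ almost surely, and the limit of $\mathrm{TP}$ exceeds that of $\mathrm{FP}$ whenever $\nu>0$. \hfill$\square$

For remark (ii) after Theorem~\ref{th:lrr}, condition instead on two edges $k\to i$ and $k\to j$. Lemma~\ref{lem:graph}(i) and (ii) transfer as before, on counting such pairs of edges. The tree count gives $S_{ij}=w^2\iota^2\sum_mw^{2m}Z_m\iota^{2m}+o(1)\iota^2$, where $Z_m$ now counts the ancestors of $k$. The first term of $(E_n)_{ij}$ is absent. The second, divided by $\epsilon$, tends to $w^2(1+\xi)/(2g_0)$, and \eqref{eq:Rexp} gives the stated limit.

\section{The optimal predictor}\label{app:best}

We prove Theorem~\ref{th:best}. Let $x^0$ be the solution of \eqref{eq:dyn} with $A=0$ and $x_0=0$. With the filter $\mathsf K$ of Appendix~\ref{app:rmt}, $x=x^0+A\mathsf Kx$. Hence the series of node $k$ is
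\begin{equation}\label{eq:series}
x_k=\sum_{m\ge0}\sum_l(A^m)_{kl}\,\mathsf K^mx^0_l,\qquad
(\mathsf K^mx^0_l)_s=\sum_{n=0}^{s-1}\binom nm\epsilon^ma^{n-m}\eta_{l,s-1-n}.
\end{equation}
Each of these kernels is nonnegative, with squared $\ell^2$ norm at most $1/\epsilon$. Given the network, we therefore have
\begin{equation}\label{eq:cov}
0\le\epsilon\Cov(x_{k,s},x_{l,s})\le U_{kl}.
\end{equation}
Likewise, the part of $\sqrt\epsilon\,x_{k,s}$ with $m>n_0$ has variance at most $\sum_{m,n>n_0}U^{mn}_{kk}$. Approximating dynamics on a sparse graph by dynamics on its limiting tree is a known technique~\cite{lacker}. Here it has to be applied to likelihood ratios.

\subsection{Proof of part (a)}

Let $\QQ$ be the law obtained by setting row $i$ of $A$ to zero and leaving the other rows random. Given $A$, the density of the trajectory is a product of $d$ factors, each involving one row of $A$. The rows are independent, so the factors of the rows other than $i$ cancel in a likelihood ratio. The densities of the trajectory under $\PP_0$ and $\PP_1$ with respect to $\QQ$ are thus exactly
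\[
L_0^T=\E_\Pi\,\ell_T(Y_\Pi),\qquad L_1^T=\E_\Pi\,\ell_T(x_j+Y_\Pi),\qquad Y_\Pi=\sum_{k\in\Pi}x_k .
\]
Here $\Pi$ is an auxiliary random set containing each $k\notin\{i,j\}$ independently with probability $c/d$, and
\[
\ell_T(f)=\exp\Bigl(\epsilon w\sum_{s<T}f_s\,(x_{i,s+1}-ax_{i,s})-\frac{\epsilon^2w^2}2\sum_{s<T}f_s^2\Bigr).
\]
Under $\QQ$ we have $x_{i,s+1}-ax_{i,s}=\eta_{i,s}$. Define the rescaled paths
\[
B_T(u)=\sqrt\epsilon\sum_{s<\lfloor u/\epsilon\rfloor}(x_{i,s+1}-ax_{i,s}),\qquad X_T(u)=\sqrt\epsilon\,x_{j,\lfloor u/\epsilon\rfloor}.
\]
We view them in $L^2(\mathbb R_+)$, set to zero beyond $\epsilon T$.

\emph{Step 1: independent replicas.} Take independent copies $\Pi_1,\dots,\Pi_p$ of $\Pi$. We claim that under $\QQ$
\begin{equation}\label{eq:rep}
\Bigl(B_T,X_T,\bigl(\ell_T(Y_{\Pi_k}),\ell_T(x_j+Y_{\Pi_k})\bigr)_{k\le p}\Bigr)\Rightarrow\Bigl(B,X,\bigl(\ell(Y_k),\ell(X+Y_k)\bigr)_{k\le p}\Bigr),
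\end{equation}
where the $Y_k$ are independent copies of $Y$.

The sizes of the $\Pi_k$ converge to independent Poisson$(c)$ variables. Truncate \eqref{eq:series} at $m\le n_0$ for $j$ and for the nodes of the $\Pi_k$. With probability tending to one, their ancestors up to depth $n_0$ form disjoint trees that avoid $i$. These trees converge jointly to independent Galton--Watson trees.

Fix the trees and realize $\sqrt\epsilon\,\eta_{l,s}$ as Brownian increments over intervals of length $\epsilon$. As $\epsilon n\to u$, the kernel $\binom nm\epsilon^ma^{n-m}$ converges boundedly to $u^me^{-u}/m!$. The rescaled truncated paths therefore converge in mean square to truncated copies of $X$. The factor $\sqrt{Z_m}$ arises from adding the $Z_m$ independent noises of generation $m$. By the It\^o isometry the exponents of $\ell_T$ converge as well.

The discarded tails are adapted processes. Their variances are small by Lemma~\ref{lem:graph}(iii), since deleting a row only decreases $U^{mn}$. Since $\epsilon T$ is bounded, the isometry shows that their effect on the exponents vanishes in probability as $d\to\infty$ and then $n_0\to\infty$. The same is true for the limiting processes, because $w^2c<1$. This proves \eqref{eq:rep}.

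\emph{Step 2: the likelihood ratios.} Define $L_0^{T,C}$ and $L_1^{T,C}$ by replacing $\ell_T$ with $\min(\ell_T,C)$. Define $L_0^C$ and $L_1^C$ in the same way from $\ell$. A joint moment of the truncated ratios is the expectation of a bounded continuous function of finitely many replicas. This remains true after multiplication by a bounded continuous function of $(B_T,X_T)$. So \eqref{eq:rep} gives
\[
(B_T,X_T,L_0^{T,C},L_1^{T,C})\Rightarrow(B,X,L_0^C,L_1^C).
\]
For $k=0,1$ we have $\E_\QQ L_k^T=1$, since $L_k^T$ is a density. Also $\E L_k=1$, since $X$ and $Y$ are independent of $B$. Therefore
\[
\E_\QQ|L_k^T-L_k^{T,C}|=1-\E_\QQ L_k^{T,C}\longrightarrow1-\E L_k^C,
\]
and the right side vanishes as $C\to\infty$. It follows that $(B_T,X_T,L_0^T,L_1^T)\Rightarrow(B,X,L_0,L_1)$, and that the $L_k^T$ are uniformly integrable.

\emph{Step 3: the ROC curve.} The Neyman--Pearson lemma gives
\[
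\mathrm{ROC}_{d,T}(x)=\inf_{h\ge0}\bigl\{hx+\E_\QQ(L_1^T-hL_0^T)_+\bigr\}.
\]
The infimum can be restricted to $h\le1/x$. The expectation is $1$-Lipschitz in $h$, and by Step 2 it converges for each $h$. This proves \eqref{eq:best}.

The optimal test of the limiting problem is a function of $(B,X)$. It can be approximated in $L^1((L_0+L_1)\,d\PP)$ by continuous functions $\varphi$ with values in $[0,1]$. By Step 2,
\[
\E_{\PP_k}\varphi(B_T,X_T)=\E_\QQ[\varphi(B_T,X_T) L_k^T]\to\E[\varphi(B,X) L_k].
\]
Since $(B_T,X_T)$ is computed from the series $x_i$ and $x_j$ alone, these two series suffice.

If $\tau=0$ then $L_0=L_1=1$. If $\tau>0$, the laws $L_0\,d\PP$ and $L_1\,d\PP$ are equivalent, so $\mathrm{ROC}_\tau(x)<1$. They are also distinct. By the Cameron--Martin formula, $\int X\,dB$ has mean $w\,\E\int XY\,du=0$ under the first and mean $w\,\E\int X^2du>0$ under the second. The concave curve $\mathrm{ROC}_\tau$ thus lies strictly above the diagonal on $(0,1)$.

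\subsection{Proof of part (b)}

Condition on the network. The statistic in \eqref{eq:score} is $T^{-1}\sum_sy_{i,s}x_{j,s}$, where $y_s=x_{s+1}-ax_s=\eta_s+\epsilon Ax_s$. Its mean is
\[
\frac\epsilon T\sum_{s<T}\sum_kA_{ik}\Cov(x_{k,s},x_{j,s}).
\]
Under $\PP_0$, \eqref{eq:cov} bounds this between $0$ and $(AU)_{ij}\le U_{ij}$, which tends to zero by Lemma~\ref{lem:graph}(iv). Under $\PP_1$ all terms are nonnegative, and the term $k=j$ alone is at least
\[
\frac{w\epsilon}T\sum_{s<T}\frac{1-a^{2s}}{1-a^2}\ge\frac w2-O\Bigl(\frac1{\epsilon T}\Bigr).
\]

Since $y_i=\sum_{m,l}(A^m)_{il}\mathsf K^m\eta_l$, the covariance matrix of the series $y_i$ has norm at most $U_{ii}$. By Wick's formula and \eqref{eq:cov}, the variance of the statistic is at most
\[
\frac2{T^2}\,\|\Cov y_i\|\;\E\|x_j\|^2\le\frac{2U_{ii}U_{jj}}{\epsilon T}.
\]
This tends to zero in probability, by Lemma~\ref{lem:graph}(iii). Chebyshev's inequality completes the proof. \hfill$\square$

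\end{document}
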